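# Balanced Minimizers of LoRA: Optimal Conditioning Without Diagonalizing the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank adapter $AB$ has many factorizations, and the curvature of the loss depends on which one is used. Castin, Nadjahi, Ablin and Peyré (2026) bound the extreme Hessian eigenvalues of $\frac12\|Z-AB\|_F^2$ at every global minimizer, for targets of any rank at least $r$. They conclude that balanced factors, $A^\top A=BB^\top$, are the best conditioned. We give a short, self-contained proof of their theorem. It replaces two spectral computations, a case analysis and Weyl's inequality by a sign flip and two matrix identities. The proof also shows that the smallest non-zero eigenvalue never exceeds the spectral gap of the target, when that gap is positive. This is the inequality needed to pass from their bounds to optimality. Their bound for deep networks follows from the same lines.

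## 1 Introduction

Low-Rank Adaptation (LoRA; Hu et al., 2022) fine-tunes a frozen weight matrix by adding a trainable product $AB$, with $A\in\mathbb R^{a\times r}$, $B\in\mathbb R^{r\times b}$ and $r<\min(a,b)$. The loss sees only the product, so its minimizers come in continuous families. The Hessian changes along such a family, and so does the local speed of gradient descent.

Castin et al. (2026) single out the *balanced* minimizers, those with $A^\top A=BB^\top$, as the best conditioned, and build the BaLoRA algorithm on this fact. Their main theorem is Proposition 2.6 of their paper, which allows a non-zero residual $Z-AB$. Its proof writes the Hessian with Kronecker products and commutation matrices, as a Gauss–Newton term plus a residual term. Both terms are diagonalized. The two spectra are then combined through a case analysis over families of eigenvectors, the dimension of the kernel, and Weyl's inequality.

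In this paper, we show that none of these computations is needed. We work directly from the two optimality conditions: the gradient vanishes and the Hessian is positive semidefinite. The only tools are the singular value decomposition (SVD) and Rayleigh quotients. We make three contributions.

- We prove the main theorem of Castin et al. in four steps of a few lines each. (Section 2.1 and Appendix A.1)
- With no additional step, we bound the smallest non-zero eigenvalue by the spectral gap at *every* minimizer. This completes the proof that balanced minimizers have the least condition number. (Section 2.1)
- We obtain their bound for deep networks from the same argument, in a form that tolerates a small non-zero gradient with respect to the full weight matrix. (Section 2.2)

### 1.1 Related Works

**Hessians in matrix factorization.** The closest work is Castin et al. (2026), to whom the theorem is due. For zero residual, the formula for the largest eigenvalue also appears in Kamber and Parhi (2025) and Josz (2025). Valavi et al. (2020) allow a residual and use the operator form (3) of the Hessian given below. They compute eigenvalues at canonical critical points from pairs of rank-one directions, mainly to study saddles. Step 3 of our proof uses such directions at an arbitrary minimizer, where $A^\top A$ and $BB^\top$ need not commute. We are not aware of an earlier use of identity (6), which handles this case.

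**Directions orthogonal to the symmetry.** The relation $A^\top X=YB^\top$ in Step 2 says that a perturbation $(X,Y)$ is orthogonal to the family of factorizations of $AB$. Working on this subspace is standard. Luo et al. (2021) do so to compare factorized and Riemannian Hessians. Rearranging the cross term $\langle XB,AY\rangle$ is likewise familiar from asymmetric low-rank recovery (Ge et al., 2017; Ma et al., 2021).

**Positive semidefinite block matrices.** The largest eigenvalue of a positive semidefinite block matrix is at most the sum of the largest eigenvalues of its diagonal blocks. This is a case of an inequality of Aronszajn (see Thompson and Freede, 1970). Step 1 applies this idea to the Hessian and includes its one-line proof.

## 2 Optimality Conditions Control the Conditioning

Let $H$ be the Hessian of the loss at a minimizer $(A,B)$, and let $\lambda_{\min\neq0}(H)$ be its smallest non-zero eigenvalue. The condition number is $\kappa:=\lambda_{\max}(H)/\lambda_{\min\neq0}(H)$. Singular values are listed in non-increasing order, and we set
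$$
L:=\sigma_1(A)^2+\sigma_1(B)^2,\qquad m:=\min\big(\sigma_r(A)^2,\sigma_r(B)^2\big).
$$

### 2.1 One Linear Layer

As in Castin et al., let $1\le r<\min(a,b)$, let $Z\in\mathbb R^{a\times b}$ have rank at least $r$, and consider
$$
f(A,B)=\tfrac12\|Z-AB\|_F^2. \tag{1}
$$
We abbreviate $\sigma_i:=\sigma_i(Z)$. The following result is proved in Appendix A.1.

**Proposition 2.1.** *Let $(A,B)$ be a global minimizer of (1). Then:*

1. *$\lambda_{\max}(H)=L$.*
2. *$\lambda_{\min\neq0}(H)\ge m-\sigma_{r+1}$.*
3. *If $\sigma_r>\sigma_{r+1}$, then $\lambda_{\min\neq0}(H)\le m$ and $\lambda_{\min\neq0}(H)\le\sigma_r-\sigma_{r+1}$.*
4. *$L\ge2\sigma_1$ and $m\le\sigma_r$, with equality in both if $(A,B)$ is balanced.*

*In particular, balanced minimizers maximize the lower bound in item 2, giving it the value $\sigma_r-\sigma_{r+1}$. If this gap is positive, they have $\lambda_{\min\neq0}(H)=\sigma_r-\sigma_{r+1}$, and every global minimizer satisfies*
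$$
\kappa\ \ge\ \frac{2\sigma_1}{\sigma_r-\sigma_{r+1}},
$$
*with equality at the balanced ones.*

This contains Proposition 2.6 of Castin et al. The second bound of item 3 is not in their statement, and it matters for optimality. Without it, an unbalanced minimizer could have a worse lower bound but a larger value of $\lambda_{\min\neq0}(H)$.

**The role of the gap.** The condition $\sigma_r>\sigma_{r+1}$ is implicit in the original result, whose proof takes $\ker H$ to have dimension $r^2$. It cannot be dropped. For $Z=I_2$, $r=1$ and $A=B^\top=(1,0)^\top$, the Hessian form is $(X_1+Y_1)^2+(X_2-Y_2)^2$. Hence $\lambda_{\min\neq0}(H)=2$, whereas $m=1$ and the gap is $0$. Items 1, 2 and 4 hold without the condition.

**Targets of rank $r$.** When $\sigma_{r+1}=0$, items 2 and 3 give $\lambda_{\min\neq0}(H)=m$. Thus $\kappa=L/m$, and balanced minimizers attain the least value $2\sigma_1/\sigma_r$. These are the condition numbers in Propositions 2.3 and 2.4 of Castin et al. In their proof the rank-$r$ case is a prerequisite, while here it is a special case.

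**Why the proof is short.** The difficulty lies in the terms of the Hessian that couple a perturbation $X$ of $A$ with a perturbation $Y$ of $B$. Each bound deals with them directly.

- For item 1, they cancel when we add the non-negative value of the Hessian form at a sign-flipped point. The residual is never estimated.
- For item 2, the eigenvalue equation turns one coupling term into a square, and Cauchy–Schwarz bounds the other. The kernel is never computed.
- For item 3, the Hessian acts on suitable rank-one pairs by swapping two vectors and rescaling them. A swap preserves the norm, so no eigenvector has to be found.

### 2.2 One Layer of a Deep Network

The bounds in items 1 and 2 use little about the quadratic loss. The next statement, proved in Appendix A.2, records what they give in general.

**Proposition 2.2.** *Let $(A,B)$ be a local minimizer of $f(A,B)=g(AB)$, where $\operatorname{rk}AB=r$ and $g$ is $C^2$ near $AB$. Suppose that the eigenvalues of $\nabla^2g(AB)$ lie in $[\alpha,\beta]$ with $\alpha>0$, and let $\rho:=\sigma_1(\nabla g(AB))$. Then*
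$$
\lambda_{\max}(H)\le\beta L,\qquad \lambda_{\min\neq0}(H)\ge\alpha m-\rho .
$$
*Hence $\kappa\le\beta L/(\alpha m-\rho)$ whenever $\alpha m>\rho$. Among the factorizations of $AB$, the balanced ones optimize all these bounds.*

Take $g=\frac12\|h(\cdot)-Z\|_F^2$, where the network output $h$ is $C^2$ near $AB$ and has an injective Jacobian $Dh$ at $AB$. If $h(AB)=Z$, then $\rho=0$ and $\nabla^2g=Dh^\top Dh$. We obtain $\kappa\le\kappa(Dh)^2L/m$, which is Proposition 2.7 of Castin et al. As in their result, balancing here minimizes an upper bound on $\kappa$. We do not claim that it minimizes $\kappa$ itself.

## 3 Conclusion

The optimal conditioning of balanced minimizers follows from the first- and second-order optimality conditions, without diagonalizing any part of the Hessian. For a linear layer with a positive spectral gap, balancing is optimal at both ends of the spectrum at once: it minimizes the largest eigenvalue and maximizes the smallest non-zero one.

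## References

Castin, V., Nadjahi, K., Ablin, P., and Peyré, G. Balanced LoRA: Removing parameter invariance to accelerate convergence. *ICML*, 2026. arXiv:2605.31484.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

Ge, R., Jin, C., and Zheng, Y. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017. arXiv:1704.00708.

Hu, E. J., Shen, Y., Wallis, P., Allen-Zhu, Z., Li, Y., Wang, S., Wang, L., and Chen, W. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Josz, C. On the geometry of flat minima. arXiv:2509.11386, 2025.

Kamber, A. and Parhi, R. Sharpness of minima in deep matrix factorization. arXiv:2509.25783, 2025.

Luo, Y., Li, X., and Zhang, A. R. Nonconvex factorization and manifold formulations are almost equivalent in low-rank matrix optimization. arXiv:2108.01772, 2021.

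Ma, C., Li, Y., and Chi, Y. Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing. arXiv:2101.05113, 2021.

Thompson, R. C. and Freede, L. J. Eigenvalues of partitioned hermitian matrices. *Bulletin of the Australian Mathematical Society*, 3:23–37, 1970.

Valavi, H., Liu, S., and Ramadge, P. J. The landscape of matrix factorization revisited. arXiv:2002.12795, 2020.

## A Extreme eigenvalues of the Hessian

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius (or Euclidean) norm and inner product.

### A.1 Proof of Proposition 2.1

Put $R:=Z-AB$ and $s:=\sigma_{r+1}$. For a perturbation $(X,Y)\in\mathbb R^{a\times r}\times\mathbb R^{r\times b}$, put $E:=XB+AY$, so that
$$f(A+X,B+Y)=\tfrac12\|R-E-XY\|^2.$$
The first-order term vanishes at a minimizer, which means
$$
A^\top R=0,\qquad RB^\top=0. \tag{2}
$$
The second-order term gives the Hessian and its quadratic form, which is non-negative at a minimizer:
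$$
H(X,Y)=\big(EB^\top-RY^\top,\ A^\top E-X^\top R\big), \tag{3}
$$
$$
Q(X,Y)=\|XB+AY\|^2-2\langle R,XY\rangle\ \ge\ 0. \tag{4}
$$

We also recall why $AB$ is a truncated SVD of $Z$ (Eckart and Young, 1936). By (2), $AB$ and $R$ have orthogonal column spaces and orthogonal row spaces, so their SVDs together form an SVD of $Z$. Since $\|R\|$ is minimal, $AB$ carries the $r$ largest singular values:
$$
AB=\sum_{i\le r}\sigma_iu_iv_i^\top,\qquad R=\sum_{r<i\le\min(a,b)}\sigma_iu_iv_i^\top, \tag{5}
$$
with $(u_i)$ and $(v_i)$ orthonormal. As $\sigma_r>0$, the vectors $u_1,\dots,u_r$ span the range of $A$, and $v_1,\dots,v_r$ span the range of $B^\top$.

**Step 1: the largest eigenvalue.** The form $Q$ equals $\|XB\|^2+\|AY\|^2$ plus a term bilinear in $(X,Y)$. That term changes sign under $(X,Y)\mapsto(tX,-Y/t)$. Taking $t=\sigma_1(A)/\sigma_1(B)$ and using $Q\ge0$,
$$
\begin{aligned}
Q(X,Y)&\le Q(X,Y)+Q(tX,-Y/t)\\
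&=(1+t^2)\|XB\|^2+(1+t^{-2})\|AY\|^2\ \le\ L\big(\|X\|^2+\|Y\|^2\big).
\end{aligned}
$$
For equality, let $p$ and $q$ be unit top eigenvectors of $AA^\top$ and $B^\top B$, and take $(X,Y)=(pq^\top B^\top,\,A^\top pq^\top)$. Then $\|X\|^2+\|Y\|^2=L$ and $E=L\,pq^\top$. Since $p$ is in the range of $A$, (2) gives $p^\top R=0$, so $\langle R,XY\rangle=0$. Hence $Q(X,Y)=L^2$, and the Rayleigh quotient is $L$. This proves item 1.

**Step 2: the lower bound.** Let $H(X,Y)=\lambda(X,Y)$ with $\lambda\ne0$ and $\|X\|^2+\|Y\|^2=1$. By (2) and (3),
$$
\lambda A^\top X=A^\top EB^\top=\lambda YB^\top .
$$
Therefore $\langle XB,AY\rangle=\langle A^\top X,YB^\top\rangle=\|A^\top X\|^2\ge0$. Dropping this term from (4) and using $\sigma_1(R)=s$,
$$
\lambda=Q(X,Y)\ \ge\ \|XB\|^2+\|AY\|^2-2\langle RY^\top,X\rangle\ \ge\ m-2s\|X\|\|Y\|\ \ge\ m-s .
$$
This proves item 2.

**Step 3: the upper bounds.** Assume $\sigma_r>s$. Consider the pairs $(X,Y)=(u_{r+1}x^\top,\ yv_{r+1}^\top)$ with $x,y\in\mathbb R^r$. We have $A^\top u_{r+1}=0$ and $Bv_{r+1}=0$. So, by (3) and (5), $H$ maps this subspace to itself, and acts in the orthonormal coordinates $(x,y)$ by
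$$
M=\begin{pmatrix}BB^\top&-sI_r\\-sI_r&A^\top A\end{pmatrix}\succeq0 .
$$
The vectors $x_i:=A^\top u_i$ and $y_i:=Bv_i$, for $i\le r$, form two bases of $\mathbb R^r$. By (5), $BB^\top x_i=\sigma_iy_i$ and $A^\top Ay_i=\sigma_ix_i$. Hence
$$
M\begin{pmatrix}x_i\\ \pm y_i\end{pmatrix}=(\sigma_i\mp s)\begin{pmatrix}y_i\\ \pm x_i\end{pmatrix}. \tag{6}
$$
Since $\sigma_i>s$, the right-hand sides span $\mathbb R^{2r}$. So $M$ is invertible, and its least eigenvalue $\nu$ is a non-zero eigenvalue of $H$.

The diagonal blocks of $M$ give $\nu\le m$. For $z=(x_r,y_r)$, identity (6) gives $\nu\|z\|\le\|Mz\|=(\sigma_r-s)\|z\|$. This proves item 3.

**Step 4: balanced factors.** We have $L\ge2\sigma_1(A)\sigma_1(B)\ge2\sigma_1$. Since $v_r$ is in the range of $B^\top$, we also have
$$\sigma_r=\|ABv_r\|\ge\sigma_r(A)\sigma_r(B)\ge m.$$
If $A^\top A=BB^\top$, then $(AB)(AB)^\top=(AA^\top)^2$, so $\sigma_i(B)^2=\sigma_i(A)^2=\sigma_i$ for $i\le r$. Thus $L=2\sigma_1$ and $m=\sigma_r$. This proves item 4.

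Finally, suppose the gap is positive. Items 1, 3 and 4 give $\lambda_{\max}(H)\ge2\sigma_1$ and $\lambda_{\min\ne0}(H)\le\sigma_r-s$ at every global minimizer. Items 1, 2 and 4 make both of these equalities at a balanced one. ∎

**Remark A.1.** The proof does not use the interior eigenvalues listed in Proposition 2.3 of Castin et al. for $\operatorname{rk}Z=r$. For completeness, their computation reads as follows in our notation. When $R=0$, we have $H=J^*J$ with $J(X,Y)=XB+AY$, so $H$ has the same non-zero eigenvalues as $JJ^*:W\mapsto AA^\top W+WB^\top B$. If $(p_i)_{i\le a}$ and $(q_j)_{j\le b}$ are orthonormal eigenbases of $AA^\top$ and $B^\top B$, then $p_iq_j^\top$ has eigenvalue $\sigma_i(A)^2+\sigma_j(B)^2$, where singular values of index above $r$ are zero. Exactly $r(a+b)-r^2$ of these are non-zero.

### A.2 Proof of Proposition 2.2

Put $R:=-\nabla g(AB)$, $G:=\nabla^2g(AB)$ and $E:=G[XB+AY]$. Taylor expansion of $g(AB+XB+AY+XY)$ shows that (2) and (3) hold unchanged, and that
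$$
Q(X,Y)=\big\langle G[XB+AY],\,XB+AY\big\rangle-2\langle R,XY\rangle\ \ge\ 0 .
$$
The sign flip of Step 1 gives
$$
Q(X,Y)\le(1+t^2)\langle G[XB],XB\rangle+(1+t^{-2})\langle G[AY],AY\rangle\le\beta L\big(\|X\|^2+\|Y\|^2\big).
$$
For a unit eigenvector with eigenvalue $\lambda\neq0$, Step 2 derived $\langle XB,AY\rangle\ge0$ from (2) and (3) alone. Hence
$$
\lambda\ge\alpha\|XB+AY\|^2-2\rho\|X\|\|Y\|\ge\alpha m-\rho .
$$
The numbers $\alpha$, $\beta$ and $\rho$ depend only on the product $AB$. Step 4, applied with $AB$ as the target, shows that balanced factorizations of this product minimize $L$ and maximize $m$. ∎
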